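\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\kl}[2]{D\left(#1 \| #2\right)}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rC}{{\rm C}}
\newcommand{\rL}{{\rm L}}
\newcommand{\rU}{{\rm U}}
\renewcommand{\epsilon}{\varepsilon}

\title[Optimal rates for aggregation of logarithms]{Optimal rates for convex and linear aggregation of bounded logarithms under the Kullback-Leibler loss}
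\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given $N$ probability densities and $n$ independent observations from an arbitrary density, we look for an estimator which does as well, in Kullback-Leibler loss, as the best normalized geometric mean of the $N$ densities. When $N\geq 3$ and the centered logarithms of these densities are bounded by $K\geq 1$, we determine the optimal remainder of the sharp oracle inequality up to universal constants, in expectation and at confidence $1-e^{-x}$ for $x\leq n$. For $N\leq \min(n,K\sqrt n)$ it equals
\[
\frac Nn\log\Big(e+\frac{K}{\sqrt N}\Big)+\frac{xN}{n}\log\Big(1+\frac KN\Big),
\]
with $x=0$ for the expectation. Thus no remainder free of $K$ exists for three densities. For two densities with a common support, on the contrary, a remainder of order $1/n$ holds in expectation without any bound. We also find the optimal remainder for the linear combinations of $N\geq 2$ logarithms which are bounded by $K$. The upper bounds come from a localized progressive mixture, whose oracle inequality in expectation is valid for every family of densities and every true density.
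\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the aggregation problem of \cite{nem,tsy}, one receives $N$ fixed estimators $f_1,\ldots,f_N$ of an unknown function $f$, together with a sample $X=(X_1,\ldots,X_n)$, and has to do almost as well as their best combination. Here $f$ is the common density of the independent variables $X_i$, and the loss is the Kullback-Leibler divergence $D$. For this loss, Butucea, Delmas, Dutfoy and Fischer \cite{bddf} proposed to combine logarithms. Let $h$ be a reference density, and let $t_k$ be the function $\log(f_k/h)$ centered under $h$. The combinations are the densities:
\begin{equation}\label{eq:flambda}
f_\lambda=\exp(t_\lambda-\psi_\lambda)\,h,\qquad t_\lambda=\sum_{k=1}^N\lambda_kt_k,\qquad \psi_\lambda=\log\int e^{t_\lambda}h .
\end{equation}
Given a set $\Lambda$ of weights, the goal is a sharp oracle inequality in expectation:
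\begin{equation}\label{eq:oracleE}
\E\,\kl f{\hat f}\leq \min_{\lambda\in\Lambda}\kl f{f_\lambda}+R,
\end{equation}
or in deviation, that is, with probability at least $1-e^{-x}$:
\begin{equation}\label{eq:oracleP}
\kl f{\hat f}\leq \min_{\lambda\in\Lambda}\kl f{f_\lambda}+R_x .
\end{equation}
Ideally the remainders depend neither on $f$ nor on the $f_k$.

There are three usual choices for $\Lambda$. Model selection aggregation takes the vertices of the simplex. Convex aggregation takes the whole simplex $\Lambda^\rC$; the $f_\lambda$ are then the normalized geometric means of the $f_k$, also called logarithmic opinion pools \cite{gz}. Linear aggregation allows weights of any sign, and the $f_\lambda$ form a general exponential family. We shall use the set $\Lambda^\rL=\{\lambda\in\R^N;\ \norm{t_\lambda}_\infty\leq K\}$, and we shall see that a restriction is needed as soon as $N\geq 2$.

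For model selection, the progressive mixture \cite{cat,yang,yb} satisfies \eqref{eq:oracleE} with $R=\log(N)/(n+1)$, without any assumption. In \cite{bddf}, inequality \eqref{eq:oracleP} is obtained for a penalized maximum likelihood estimator $f_{\hat\lambda}$. Its remainder is of order $(\log (N)+x)/n$, with a constant which is exponential in the bounds on the logarithms of $f$ and of the $f_k$. A modified progressive mixture \cite{vzc} gives a remainder of order $(\log(N)+Kx)/n$ when $\norm{t_k}_\infty\leq K$ and $K\geq 1$. For arithmetic mixtures of arbitrary densities, optimal rates were found in \cite{clmqz} when $f$ belongs to the model, and bounds with further logarithmic factors when it does not.

Less is known for geometric means and exponential families. The bounds for maximum likelihood in \cite{bs}, and in \cite{rig} for generalized linear models, have the usual orders in $n$ and $N$. Their constants involve the curvature of the likelihood, and can be exponential in $K$. A progressive mixture on a grid of weights avoids these constants, at the price of a remainder of order $N\log(Kn)/n$; see \cite{fklms} for logistic regression. The factor $\log (n)$ arises because the risk is deduced from a cumulative risk, a difficulty raised as an open problem in \cite{gk}. It was removed in \cite{mg} for Gaussian models, and for logistic regression at the cost of a term which is quadratic in the norm of the parameter. Another way to remove such factors is to localize the prior \cite{cat,zhang}. For aggregation under misspecification this was carried out in \cite{mvz} for the quadratic loss.

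We now describe our results. For $K\geq 1$, set:
\begin{equation}\label{eq:RC}
R^\rC=\begin{cases}
\displaystyle\frac Nn\log\Big(e+\frac{K\sqrt{\min(N,n)}}{N}\Big)&\text{if } N\leq K\sqrt n,\\[3mm]
\displaystyle K\min\bigg(1,\sqrt{\frac1n\log\frac{eN}{K\sqrt n}}\bigg)&\text{if } N>K\sqrt n,
\end{cases}
\end{equation}
\begin{equation}\label{eq:RL}
R^\rL=\frac Nn\log\Big(1+K\min\Big(1,\frac nN\Big)\Big),\qquad
\Gamma=N\log\Big(1+\frac KN\Big).
\end{equation}
For convex aggregation of $N\geq 3$ densities with $\norm{t_k}_\infty\leq K$, the optimal remainders are $R^\rC$ in expectation and $R^\rC+\Gamma x/n$ in deviation, for $x\leq n$. For linear aggregation over $\Lambda^\rL$ with $N\geq 2$, they are $R^\rL$ and $R^\rL+\Gamma x/n$. Optimality is meant in the worst case over the $f_k$ and up to universal constants. The upper bounds, in Theorem \ref{theo:main}, require nothing of $f$. The lower bounds, in Theorem \ref{theo:lower}, hold already when $f$ is one of the $f_\lambda$.

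Three features of this answer may be noted. For $N\leq \min(n,K\sqrt n)$ there is no factor $\log (n)$, and the bound $K$ costs nothing in $R^\rC$ until it exceeds $\sqrt N$. Next, $R^\rC$ tends to infinity with $K$. So, unlike for arithmetic mixtures, no remainder depending only on $n$ and $N$ exists when $N\geq 3$. Finally, two densities are an exception: if they have the same support, then \eqref{eq:oracleE} holds with $R=C/n$ for a universal constant $C$, see Theorem \ref{theo:two}. The upper bounds in expectation for $N>n$, and for $N>K\sqrt n$ in the convex case, follow from classical discretizations; the remaining ranges need a new method.

This method is a localized progressive mixture which applies to any family of densities, see Theorem \ref{theo:local}. It starts from the identity behind the penalty of \cite{bddf}, found also in \cite{heskes}. The loss of the normalized geometric mean of two densities is their average loss minus their Bhattacharyya distance, and this gain is the same \emph{for every $f$}. We pool each candidate with a preliminary estimator, and we concentrate the prior around that estimator. If the best candidate is far from it, then the gain pays for the small prior weight. The same argument gives a remainder of order $1/n$ for smooth, identifiable parametric families under misspecification, see Corollary \ref{cor:param}. Our estimators do not belong to the family $(f_\lambda)$, which is unavoidable by Remark \ref{rem:proper}. Those used in deviation depend on $x$, and we make no claim on computational cost.

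Section \ref{sec:not} fixes the notation. The procedure and its oracle inequalities are in Section \ref{sec:proc}, and the applications in Section \ref{sec:app}. Section \ref{sec:lower} contains the lower bounds. A volume estimate needed for convex aggregation is proved in the Appendix.

\section{Notations}\label{sec:not}

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. For probability densities $p,q$ on $\R^d$, we set $\kl pq=\int p\log(p/q)\in[0,+\infty]$ and:
\[
A(p,q)=\int\sqrt{pq},\qquad J(p,q)=-\log A(p,q),\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
Recall that:
\begin{equation}\label{eq:HJD}
H^2(p,q)\leq 2J(p,q)\leq \kl pq .
\end{equation}
We also write $\kl\nu\mu$ for the relative entropy of two probability measures. Families of densities $(q_\theta)$ are always jointly measurable. Jensen's inequality gives:
\begin{equation}\label{eq:gibbs}
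D\Big(f\,\Big\|\int q_\theta\,\mu(d\theta)\Big)\leq \int\kl f{q_\theta}\,\nu(d\theta)+\kl\nu\mu .
\end{equation}

Let $p\diamond g=\sqrt{pg}/A(p,g)$, with $p\diamond g=g$ if $A(p,g)=0$. If $\kl fp$ and $\kl fg$ are finite, then $A(p,g)>0$ and:
\begin{equation}\label{eq:pool}
0\leq \kl f{p\diamond g}=\frac12\kl fp+\frac12\kl fg-J(p,g).
\end{equation}

The norm $\norm\cdot_\infty$ is the supremum over $\ch=\{h>0\}$. In \eqref{eq:flambda}, the functions $t_k$ are bounded on $\ch$ and satisfy $\int t_kh=0$. They need not be distinct or linearly independent. We write $t=(t_1,\ldots,t_N)$, and $|\cdot|_1$, $|\cdot|_2$ for the usual norms of vectors. Notice that $f_0=h$, that $0\leq\psi_\lambda\leq\norm{t_\lambda}_\infty$, and that:
\begin{equation}\label{eq:lip}
\norm{\log(f_\lambda/f_{\lambda'})}_\infty\leq 2\norm{t_\lambda-t_{\lambda'}}_\infty .
\end{equation}
If a compactly supported probability measure $\nu$ on $\R^N$ has mean $\lambda^*$, then for every density $f$:
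\begin{equation}\label{eq:gap}
\int\kl f{f_\lambda}\,\nu(d\lambda)=\kl f{f_{\lambda^*}}+\gamma(\nu),\qquad
\gamma(\nu)=\int\psi_\lambda\,\nu(d\lambda)-\psi_{\lambda^*}.
\end{equation}
We shall use that a ball of radius $r$ in a normed space of dimension at most $N$ contains an $\eta$-net with at most $(1+2r/\eta)^N$ points.

\section{Localized aggregation for the Kullback-Leibler divergence}

We first construct the estimator for a general family of densities and prove its oracle inequalities. We then evaluate the remainders for the families of interest.

\subsection{Aggregation procedures}\label{sec:proc}

\subsubsection{A progressive mixture}

The basic tool is the variant of the progressive mixture introduced in \cite{vzc}. It takes a family $(q_\theta)$, a prior $w_1$ and observations $X_1,\ldots,X_\ell$, and it sets:
\begin{equation}\label{eq:pm}
\bar q_i=\int q_\theta\,w_i(d\theta),\qquad
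w_{i+1}(d\theta)=\frac12\Big(1+\frac{q_\theta(X_i)}{\bar q_i(X_i)}\Big)w_i(d\theta),\qquad
\hat q=\frac1\ell\sum_{i=1}^\ell\bar q_i ,
\end{equation}
with $w_{i+1}=w_i$ if $\bar q_i(X_i)\in\{0,+\infty\}$. The next lemma follows the argument of \cite{vzc}. We give the proof because our bound on the ratios is one-sided and depends on $\theta$.

\begin{lem}\label{lem:pm}
For every density $f$ and every probability measure $\nu$, we have:
\[
\E\,\kl f{\hat q}\leq\int\kl f{q_\theta}\,d\nu+\frac2\ell\kl\nu{w_1}.
\]
Suppose that $q_\theta\geq q_-$ for all $\theta$, and that for $\nu$-almost all $\theta$ we have $q_\theta\leq e^{B_\theta}q_-$ a.e., for some function $q_-$ and some $B_\theta\geq 0$. Then for $y>0$, with probability at least $1-e^{-y}$:
\[
\kl f{\hat q}\leq\int\kl f{q_\theta}\,d\nu+\frac2\ell\kl\nu{w_1}+\frac{2y}\ell\int(2+B_\theta)\,d\nu .
\]
\end{lem}

\begin{proof}
We can assume that the right hand sides are finite. Since $\bar q_i\geq 2^{1-i}\bar q_1$, inequality \eqref{eq:gibbs} shows that the variables $\kl f{\bar q_i}$ are bounded. Set:
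\[
Y_i(\theta)=\log\frac{q_\theta(X_i)}{\bar q_i(X_i)},\qquad Z_i(\theta)=\log\frac{1+e^{Y_i(\theta)}}2\geq\frac{Y_i(\theta)}2 .
\]
Given $X_1,\ldots,X_{i-1}$, the mean of $Y_i(\theta)$ is $\delta_i(\theta)=\kl f{\bar q_i}-\kl f{q_\theta}$. As $\kl\nu{w_{\ell+1}}\geq0$, we have a.s.:
\begin{equation}\label{eq:path}
\sum_{i=1}^\ell\int Z_i\,d\nu\leq\kl\nu{w_1}.
\end{equation}
Taking expectations and using the convexity of $\kl f\cdot$ proves the first claim.

For the second one, we check that if $Y\leq B$, $B\geq 0$ and $\alpha=1/(2+B)$, then:
\begin{equation}\label{eq:scalar}
\Big(\frac{1+e^Y}2\Big)^{-\alpha}\leq1-\frac{\alpha Y}2 .
\end{equation}
Put $z=|Y|/2$. If $Y\leq0$, the left hand side is $(1+\tanh z)^\alpha\leq1+\alpha z$. If $Y\geq0$, it is $\exp(-\alpha z-\alpha\log\cosh z)$. Comparing derivatives gives $\log\cosh z\geq z^2/(2+z)\geq\alpha z^2$. Since $\alpha z\leq1/2$, we have $\exp(-\alpha z-\alpha^2z^2)\leq1-\alpha z$, and \eqref{eq:scalar} follows.

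Let $\xi_\theta=(2+B_\theta)^{-1}\sum_i(\delta_i(\theta)/2-Z_i(\theta))$. By \eqref{eq:scalar} and successive conditioning, $\E e^{\xi_\theta}\leq1$. By Jensen's inequality, the same holds for the average $\xi$ of the $\xi_\theta$ under the probability measure proportional to $(2+B_\theta)\nu(d\theta)$. So $\xi\leq y$ with probability at least $1-e^{-y}$. We conclude with \eqref{eq:path} and convexity.
\end{proof}

\subsubsection{Localization by geometric means}

Let $(p_\theta,\theta\in\Theta)$ be any family of densities. For each integer $m\geq1$, let $\mu_m$ be a prior on $\Theta$. We define:
\[
W_m(\theta)=\int A(p_\theta,p_{\theta'})^m\,\mu_m(d\theta'),\qquad
\ck_m(\nu)=\kl\nu{\mu_m}+\int\log W_m\,d\nu,
\]
\begin{equation}\label{eq:rm}
r_m(f)=\inf_\nu\Big\{\int\kl f{p_\theta}\,d\nu+\frac{\ck_m(\nu)}{2m}\Big\},
\end{equation}
where $\nu$ ranges over the probability measures such that $\int\kl f{p_\theta}d\nu$ and $\kl\nu{\mu_m}$ are finite. The non-positive term $\int\log W_m\,d\nu$ makes the complexity local. For the uniform prior on a finite family and the Dirac mass at $\theta$, we have $\ck_m(\nu)=\log\sum_{\theta'}A(p_\theta,p_{\theta'})^m$. In this sum, the candidates at Hellinger distance much larger than $m^{-1/2}$ from $p_\theta$ are exponentially discounted.

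The set $\{W_m=0\}$ is $\mu_m$-negligible: the integral of $\sqrt{p_\theta}$ over this set has zero $L^2$ norm. The next lemma is an integral form of Selberg's extension of Bessel's inequality, see \cite{bom}.

\begin{lem}\label{lem:selberg}
For every density $g$, we have $\int A(p_\theta,g)^{2m}\,W_m(\theta)^{-1}\mu_m(d\theta)\leq1$.
\end{lem}

\begin{proof}
The functions $u_\theta=(\sqrt{p_\theta})^{\otimes m}$ and $v=(\sqrt g)^{\otimes m}$ are unit vectors of $L^2$, and their scalar products are the $m$-th powers of the affinities. For a bounded function $\varphi\geq0$ on $\Theta$:
\[
\Big(\int\varphi(\theta)\langle u_\theta,v\rangle\,d\mu_m\Big)^2\leq\Big\|\int\varphi(\theta)u_\theta\,d\mu_m\Big\|^2\leq\int\varphi^2W_m\,d\mu_m,
\]
where the last step uses $2\varphi(\theta)\varphi(\theta')\leq\varphi(\theta)^2+\varphi(\theta')^2$. Take $\varphi(\theta)=\langle u_\theta,v\rangle/W_m(\theta)$ on $\{W_m>\eta\}$ and $0$ elsewhere, and let $\eta$ go to $0$.
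\end{proof}

For the bounds in deviation we need one more notion. A \emph{cover} of the family consists of densities $u_1,\ldots,u_M$ and a number $B\geq0$ such that each $p_\theta$ satisfies $e^{-B}u_i\leq p_\theta\leq e^Bu_i$ for some $i$. Its \emph{size} is $\Gamma_0=1+B+\log M$. Covers of a similar kind are used in \cite{clmqz}. Notice that:
\begin{equation}\label{eq:start}
\kl f{\bar u}\leq\inf_\theta\kl f{p_\theta}+\Gamma_0\qquad\text{for } \bar u=\frac1M\sum_{i=1}^Mu_i .
\end{equation}

One step of the procedure takes a density $g$, an integer $m\geq1$ and $\epsilon\in[0,1/2]$. It returns the density $g^+=\hat q$ given by \eqref{eq:pm} with $\ell=16m$ observations and:
\begin{equation}\label{eq:step}
q_\theta=(1-\epsilon)\,\frac{p_\theta\diamond g+g}2+\epsilon u_g,\qquad
w_1(d\theta)\ \propto\ \frac{A(p_\theta,g)^{2m}}{W_m(\theta)}\,\mu_m(d\theta).
\end{equation}
We take $w_1=\mu_m$ if this last measure is zero. The density $u_g$, and thus the cover, is needed only when $\epsilon>0$. It is the average over $i$ of the densities $v_i/\int v_i$, where $v_i=(u_i-4e^Bg)_+$; a term with $\int v_i=0$ is replaced by $g$.

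\begin{prop}\label{prop:step}
Let $f$ and $g$ be any densities. If $\epsilon=0$, then:
\[
\E\,\kl f{g^+}\leq\frac34\kl fg+\frac14r_m(f).
\]
If the family has a cover of size $\Gamma_0$ and $\epsilon=y/m$ with $0<y\leq m/2$, then with probability at least $1-e^{-y}$:
\[
\kl f{g^+}\leq\frac34\kl fg+\frac14r_m(f)+C\,\frac{\Gamma_0\,y}m .
\]
\end{prop}

\begin{proof}
Assume that $\kl fg$ is finite, and fix $\nu$ as in \eqref{eq:rm}. Set $J_\theta=J(p_\theta,g)$ and $\bar J=\int J_\theta\,d\nu$, which is finite by \eqref{eq:pool}. By convexity and \eqref{eq:pool}:
\[
\int\kl f{q_\theta}\,d\nu\leq2\epsilon+\frac34\kl fg+\frac14\int\kl f{p_\theta}\,d\nu-\frac{\bar J}2 .
\]
By Lemma \ref{lem:selberg}, the normalizing constant of $w_1$ is at most $1$. Hence $\kl\nu{w_1}\leq\ck_m(\nu)+2m\bar J$. As $2/\ell=1/(8m)$, we get:
\begin{multline}\label{eq:key}
\int\kl f{q_\theta}\,d\nu+\frac2\ell\kl\nu{w_1}\\
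\leq\frac34\kl fg+\frac14\Big(\int\kl f{p_\theta}\,d\nu+\frac{\ck_m(\nu)}{2m}\Big)+2\epsilon-\frac{\bar J}4 .
\end{multline}
With Lemma \ref{lem:pm}, this proves the first claim. The choice $g=f$ shows that $r_m(f)\geq0$, so both claims are trivial when $\kl fg=+\infty$.

For the second claim, notice that all the $q_\theta$ are larger than $q_-=g/4+\epsilon u_g$. Fix $\theta$ with $J_\theta$ finite, and let $u_i$ be a corresponding element of the cover. We have:
\[
v_i\leq e^B(p_\theta-4g)_+\leq4e^B(\sqrt{p_\theta}-\sqrt g)^2,
\]
so that $\int v_i\leq8e^BJ_\theta$ by \eqref{eq:HJD}. Therefore a.e.:
\[
p_\theta\leq e^B(4e^Bg+v_i)\leq4e^{2B}(g+2MJ_\theta\,u_g).
\]
Since $p_\theta\diamond g\leq e^{J_\theta}(p_\theta+g)/2$, this gives:
\[
q_\theta\leq2e^{J_\theta+2B}(g+MJ_\theta\,u_g)+\epsilon u_g\leq8Me^{J_\theta+2B}\Big(1+\frac{J_\theta}\epsilon\Big)q_- .
\]
Lemma \ref{lem:pm} thus applies with $B_\theta=2B+\log(8M)+2J_\theta/\epsilon$. Its last term is at most $C\Gamma_0y/m+\bar J/4$, and $\bar J/4$ cancels with the last term of \eqref{eq:key}. It remains to let $\nu$ run through a minimizing sequence in \eqref{eq:rm}.
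\end{proof}

We now iterate this step on blocks of geometrically increasing lengths, as is done in stochastic optimization \cite{hk}. For $j\geq1$, let:
\[
m_j=\Big\lfloor\frac n{128}\Big(\frac78\Big)^{j-1}\Big\rfloor,\qquad\text{so that}\qquad\sum_{j\geq1}16m_j\leq n .
\]
Starting from a density $g_T$, we set $g_{j-1}=g_j^+$ for $j=T,\ldots,1$. Step $j$ has parameters $(m_j,\epsilon_j)$ and uses a new block of observations. The output is $g_0$. We use two versions.
\begin{itemize}
\item The estimator $\hat f$ has $\epsilon_j=0$ and an arbitrary initial density $g_T$, and $T$ is the number of indices $j$ such that $m_j\geq1$.
\item The estimator $\hat f_x$, for $x>0$, has $\epsilon_j=(x+j)/m_j$ and $g_T=\bar u$, and $T$ is the number of indices $j$ such that $m_j\geq2(x+j)$.
\end{itemize}

\begin{theo}\label{theo:local}
For every family $(p_\theta)$, all priors $(\mu_m)$ and every density $f$, we have:
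\begin{equation}\label{eq:local}
\E\,\kl f{\hat f}\leq\sum_{j=1}^T\frac14\Big(\frac34\Big)^{j-1}r_{m_j}(f)+\Big(\frac34\Big)^T\kl f{g_T}.
\end{equation}
Suppose moreover that $r_m(f)\leq D_0+\Delta/m$ for all $m\geq1$, with $D_0,\Delta\geq0$.
\begin{enumerate}
\item[(i)] If $\kl f{g_T}\leq D_0+\Delta$, then $\E\,\kl f{\hat f}\leq D_0+576\,\Delta/n$.
\item[(ii)] If the family has a cover of size $\Gamma_0$ and $\inf_\theta\kl f{p_\theta}\leq D_0$, then with probability at least $1-e^{-x}$:
\[
\kl f{\hat f_x}\leq D_0+C\,\frac{\Delta+(1+x)\Gamma_0}n .
\]
\end{enumerate}
\end{theo}

\begin{proof}
Inequality \eqref{eq:local} follows from Proposition \ref{prop:step}, applied conditionally on the earlier blocks. The weights in \eqref{eq:local} add up to $1$. When $m_j\geq1$, we have:
\begin{equation}\label{eq:weights}
\Big(\frac34\Big)^{j-1}\frac1{m_j}\leq\frac{256}n\Big(\frac67\Big)^{j-1}.
\end{equation}
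For $\hat f$ we have $m_{T+1}=0$, whence $(3/4)^T\leq128/n$. This gives (i), as $448+128=576$.

For $\hat f_x$, we apply the second part of Proposition \ref{prop:step} with $y=x+j$ at step $j$. The probabilities of failure add up to less than $e^{-x}$. By \eqref{eq:weights}, the additional terms contribute at most $C(1+x)\Gamma_0/n$. Finally, $m_{T+1}<2(x+T+1)$ implies:
\[
\Big(\frac34\Big)^T\leq\frac{128(2x+2T+3)}n\Big(\frac67\Big)^T\leq C\,\frac{1+x}n .
\]
Together with \eqref{eq:start}, this proves (ii).
\end{proof}

\subsection{Applications}\label{sec:app}

\subsubsection{Convex and linear aggregation}

Around a point of an exponential family, the squared Hellinger distance dominates only a \emph{truncated} quadratic form. Removing the truncation by the supremum norm costs a factor of order $K^N$ in volume. This is the right order for linear aggregation but not for convex aggregation, where we use the following lemma. Its proof is in Section \ref{sec:appendix}.

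\begin{lem}\label{lem:volume}
Let $\sigma,\kappa>0$, and let $b$ be a random vector of $\R^N$ with $|b|_2\leq1/\sigma$. Set $Q=\sigma^{-2}I_N+\kappa\,\E[bb^\top]$. Then:
\[
\int_{|v|_1\leq3}\exp\Big(-\kappa\,\E\min\big(1,(v\cdot b)^2\big)\Big)\,dv\leq e^{4N}\Big(1+\frac3{N\sigma}\Big)^N(\det Q)^{-1/2}.
\]
\end{lem}

Recall the definitions \eqref{eq:RC} and \eqref{eq:RL} of $R^\rC$, $R^\rL$ and $\Gamma$.

\begin{theo}\label{theo:main}
Let $n,N\geq1$, $K\geq1$ and $\rU\in\{\rC,\rL\}$. If $\rU=\rC$, assume that $\max_k\norm{t_k}_\infty\leq K$. There exist estimators $\hat f$ and $\hat f_x$, $x>0$, such that for every density $f$:
\[
\E\,\kl f{\hat f}\leq\min_{\lambda\in\Lambda^\rU}\kl f{f_\lambda}+CR^\rU,
\]
and, with probability at least $1-e^{-x}$:
\[
\kl f{\hat f_x}\leq\min_{\lambda\in\Lambda^\rU}\kl f{f_\lambda}+C\Big(R^\rU+\frac{\Gamma x}n\Big).
\]
\end{theo}

\begin{proof}
Let $\lambda^*$ attain the minimum, and set $f_*=f_{\lambda^*}$ and $D_*=\kl f{f_*}$. We can assume that $D_*$ is finite.

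\subsubsection*{First step: Reduction}
The set $\{f_\lambda;\ \norm{t_\lambda}_\infty\leq2K\}$ has a cover of size at most $C\Gamma$. Indeed, if $K<N$, we take the single density $h$ and $B=4K$. If $K\geq N$, we take an $N$-net for the supremum norm, so that $M\leq(1+4K/N)^N$ and $B=2N$ by \eqref{eq:lip}. In all cases we also have $\Gamma/n\leq R^\rU$. By Theorem \ref{theo:local} and \eqref{eq:start}, it is enough to find a subfamily $(p_\theta)$ of this set and priors, not depending on $f$, such that for all $m\geq 1$:
\begin{equation}\label{eq:goal}
\inf_\theta\kl f{p_\theta}\leq D_*+\gamma_0,\qquad r_m(f)\leq D_*+\gamma_0+\frac\Delta m,
\end{equation}
with $\gamma_0+\Delta/n\leq CR^\rU$. For a finite subfamily with the uniform prior, the first inequality implies the second one, with $\Delta$ the logarithm of the cardinality.

In the next two steps, the family is $(f_\lambda,\lambda\in\Theta)$ for a convex body $\Theta\supset\Lambda^\rU$, the priors are uniform on $\Theta$, and $\gamma_0=0$. Let $\nu$ be a probability measure on $\Theta$ with mean $\lambda^*$ and Lebesgue density at most $1/V$. Set:
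\[
I=\int_\Theta\exp\Big(-\frac m4H^2(f_*,f_\lambda)\Big)\,d\lambda .
\]
By \eqref{eq:HJD} and the triangle inequality, $\vol(\Theta)W_m(\lambda)\leq I\exp(mH^2(f_*,f_\lambda)/2)$. By \eqref{eq:HJD} and \eqref{eq:gap} applied to $f_*$, we have $\int H^2(f_*,f_\lambda)\,d\nu\leq\gamma(\nu)$. Using \eqref{eq:gap} once more, we obtain:
\begin{equation}\label{eq:rm-vol}
r_m(f)\leq D_*+\frac54\gamma(\nu)+\frac1{2m}\log\frac IV .
\end{equation}
Let $Y,Y'$ be independent with density $f_*$. Set $\bar t=t(Y)-\E t(Y)$, $\Sigma=\E[\bar t\,\bar t^\top]$ and $b=t(Y)-t(Y')$, so that $\E[bb^\top]=2\Sigma$. For $v\in\R^N$, we have:
\begin{equation}\label{eq:local-geom}
\kl{f_*}{f_{\lambda^*+v}}=\log\E\,e^{v\cdot\bar t},\qquad
H^2(f_*,f_{\lambda^*+v})\geq\frac1{28}\E\min\big(1,(v\cdot b)^2\big).
\end{equation}
To see the inequality, let $u=\log(f_{\lambda^*+v}/f_*)$. Then $H^2=\E(e^{u(Y)/2}-1)^2\geq\frac17\E\min(1,u(Y)^2)$, while $v\cdot b=u(Y)-u(Y')$.

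\subsubsection*{Second step: Convex aggregation with $N\leq\min(n,K\sqrt n)$}
Take $\Theta=\{|\lambda|_1\leq2\}$, $\kappa=m/112$ and $1/\sigma=2\max(N,K\sqrt N)$. Both $|b|_2$ and $|\bar t|_2$ are at most $1/\sigma$. By \eqref{eq:local-geom} and Lemma \ref{lem:volume}, with $Q=\sigma^{-2}I_N+2\kappa\Sigma$:
\[
I\leq e^{4N}\big(1+6\max(1,K/\sqrt N)\big)^N(\det Q)^{-1/2}.
\]
Let $\zeta$ be a centered Gaussian vector with covariance $Q^{-1}$. Since $\E|\zeta|_1\leq N\sigma\leq1/2$, the event $\{|\zeta|_1\leq1\}$ has probability at least $1/2$. Let $\nu$ be the law of $\lambda^*+\zeta$ conditionally on this event. It is carried by $\Theta$, its mean is $\lambda^*$, and we can take $V=(\det Q)^{-1/2}$. As $\bar t^\top Q^{-1}\bar t\leq1$, Jensen's inequality gives:
\[
\gamma(\nu)\leq2\,\E\,\kl{f_*}{f_{\lambda^*+\zeta}}\leq2\log\E\,e^{\bar t^\top Q^{-1}\bar t/2}\leq2\operatorname{tr}(Q^{-1}\Sigma)\leq\frac N\kappa .
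\]
By \eqref{eq:rm-vol}, we get \eqref{eq:goal} with $\Delta=CN\log(e+K/\sqrt N)$.

\subsubsection*{Third step: Linear aggregation with $N\leq n$}
Replacing the $t_k$ by a basis of their span can only decrease $N$, so we assume that they are linearly independent. Take $\Theta=\{\norm{t_\lambda}_\infty\leq2K\}$, and let $\nu$ be uniform on $\lambda^*+S$, where:
\[
S=\{v\in\R^N;\ \norm{t_v}_\infty\leq1/2,\ v^\top\Sigma v\leq N/m\}.
\]
For $v\in S$ we have $|v\cdot\bar t|\leq1$, and thus $\log\E e^{v\cdot\bar t}\leq v^\top\Sigma v$. Hence $\gamma(\nu)\leq N/m$. If $\lambda^*+v\in\Theta$, then $\norm{t_v}_\infty\leq3K$ and $|v\cdot b|\leq6K$. So \eqref{eq:local-geom} gives $v^\top\Sigma v\leq504K^2H^2$, where $H^2=H^2(f_*,f_{\lambda^*+v})$. The norm $|\cdot|_S$ with unit ball $S$ thus satisfies $|v|_S^2\leq K^2(36+504\,mH^2/N)$. It follows that:
\[
I\leq e^{N/56}\int_{\R^N}\exp\Big(-\frac{N|v|_S^2}{2016K^2}\Big)\,dv\leq(CK)^N\vol(S).
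\]
By \eqref{eq:rm-vol}, we get \eqref{eq:goal} with $\Delta=CN\log(1+K)$.

\subsubsection*{Fourth step: Larger values of $N$}
Here finite subfamilies are enough. By \eqref{eq:gap}, the first inequality of \eqref{eq:goal} holds as soon as the subfamily carries a law $\nu$ with mean $\lambda^*$ and $\gamma(\nu)\leq\gamma_0$. By Jensen's inequality:
\begin{equation}\label{eq:hoeff}
\gamma(\nu)\leq\sup_{y\in\ch}\ \log\int e^{(\lambda-\lambda^*)\cdot t(y)}\,\nu(d\lambda).
\end{equation}

Let $\rU=\rC$ and $n<N\leq K\sqrt n$. Set $M=\lceil K\sqrt n\rceil$, and round the coordinates of $\lambda^*$, independently and without bias, to adjacent multiples of $1/M$. The result is a non-negative vector with $|\lambda|_1\leq1+N/M\leq2$. There are at most $\binom{M+2N}N$ such grid points. By \eqref{eq:hoeff} and Hoeffding's lemma, we can take $\gamma_0=NK^2/(8M^2)\leq N/n$ and $\Delta=N\log(e(2+M/N))$.

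Let $\rU=\rC$ and $z=N/(K\sqrt n)>1$. Write $R^\rC=K\tau$. If $\tau=1$, the subfamily $\{h\}$ gives $\gamma_0=K$. Otherwise $n\tau^2=\log(ez)$, and we use Maurey's argument \cite{pis}. Set $M=\lceil K/\tau\rceil\leq\min(N,2K/\tau)$, and let $\nu$ be the law of the average of $M$ independent vertices of the simplex drawn according to $\lambda^*$. Hoeffding's lemma allows $\gamma_0=K^2/(2M)\leq K\tau$. There are at most $(2eN/M)^M$ such averages, and $N/M\leq z\sqrt{\log(ez)}\leq z^2$. Hence $\Delta\leq2M\log(ez)\leq4nK\tau$.

Let $\rU=\rL$ and $N>n$. If $N\leq Kn$, an $(N/n)$-net of $\Lambda^\rL$ for the supremum norm gives $\gamma_0=2N/n$ by \eqref{eq:lip}, and $\Delta=N\log(1+2Kn/N)$. If $N>Kn$, then $R^\rL\geq K\log2$ and we use $\{h\}$. This completes the proof.
\end{proof}

\subsubsection{Two densities}

Let $f_1,f_2$ be densities with $\{f_1>0\}=\{f_2>0\}$. Their ratio need not be bounded. For $\theta\in[0,1]$, let $p_\theta=f_1^{1-\theta}f_2^\theta\,e^{-\psi(\theta)}$ be the normalized geometric mean. Every one-parameter exponential family, restricted to a compact interval of its natural parameter space, has this form.

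\begin{theo}\label{theo:two}
There is a universal constant $C$ with the following property. For all such $f_1,f_2$ and all $n\geq1$, there is an estimator $\hat f$ such that for every density $f$:
\[
\E\,\kl f{\hat f}\leq\inf_{\theta\in[0,1]}\kl f{p_\theta}+\frac Cn .
\]
\end{theo}

\begin{proof}
The function $\psi$ is convex and continuous. For $a,b\in[0,1]$, we have:
\[
J(a,b):=J(p_a,p_b)=\frac{\psi(a)+\psi(b)}2-\psi\Big(\frac{a+b}2\Big).
\]
We use two consequences of convexity. First, $J(a,b)+J(b,b')\leq J(a,b')$ when $a\leq b\leq b'$. Indeed, the two points $b$ and $(a+b')/2$ lie between $(a+b)/2$ and $(b+b')/2$, and both pairs have the same sum. Second, if $\theta=(1-\alpha)a+\alpha b$ with $\alpha\in[0,1]$, then:
\begin{equation}\label{eq:chord}
\log p_\theta=(1-\alpha)\log p_a+\alpha\log p_b+\eta,\qquad0\leq\eta\leq2J(a,b).
\end{equation}
Here $\eta$ is the distance from $\psi$ to its chord. It is a non-negative concave function of $\alpha$, so it is at most twice its value at $1/2$.

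For $m\geq1$, we build a grid $0=\theta_0<\cdots<\theta_M=1$ from left to right, so that $J(\theta_i,\theta_{i+1})=1/m$ except for the last interval, where it may be smaller. By the first property, the grid is finite and $J(\theta_i,\theta_j)\geq(|i-j|-1)/m$. Hence $\sum_jA(p_{\theta_i},p_{\theta_j})^m\leq5$ for all $i$. Let $D_*$ be the infimum in the statement, which we can assume finite. By \eqref{eq:chord}, some grid point has loss at most $D_*+2/m$. With $\mu_m$ uniform on the grid, we get $r_m(f)\leq D_*+3/m$.

It remains to find an initial density. Take the grid for $m=1$. For $y$ in the common support, let $j(y)$ be the first index which maximizes $p_{\theta_j}(y)$. By \eqref{eq:chord}, $\log p_\theta(y)\leq\log p_{\theta_{j(y)}}(y)+2$ for every $\theta$. Applied to the midpoint of $\theta_i$ and $\theta_{j(y)}$, this gives:
\[
\log p_{\theta_{j(y)}}(y)-\log p_{\theta_i}(y)\geq2J(\theta_i,\theta_{j(y)})-4\geq2|i-j(y)|-6 .
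\]
Let $g$ be the mixture of the $p_{\theta_j}$ with weights proportional to $\exp(-|j-j(X_1)|)$. The sum of these numbers is less than $e$. Keeping only the term $j(y)$, we get for every $i$:
\[
\log g(y)\geq\log p_{\theta_i}(y)+|i-j(y)|-|i-j(X_1)|-7 .
\]
The two middle terms cancel when we integrate in $y$ against $f$ and take the expectation. So $\E\,\kl fg\leq\min_i\kl f{p_{\theta_i}}+7\leq D_*+9$. This settles the case $n=1$. For $n\geq2$, we run the procedure on $X_2,\ldots,X_n$ with initial density $g$, and take the expectation over $X_1$ in \eqref{eq:local}. As in Theorem \ref{theo:local} (i), the remainder is at most $9\cdot576/(n-1)$.
\end{proof}

\subsubsection{Smooth parametric families}

The method is not tied to exponential families.

\begin{cor}\label{cor:param}
Let $\Theta\subset\R^N$ be a Borel set with non-empty interior. Assume that $H^2(p_\theta,p_{\theta'})\geq a|\theta-\theta'|_2^2$ on $\Theta$, with $a>0$. There is an estimator $\hat f$ with the following property. Let $f$, $\theta^*$ and $L>0$ be such that, whenever $|v|_2\leq L^{-1/2}$, we have $\theta^*+v\in\Theta$ and:
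\[
\kl f{p_{\theta^*+v}}+\kl f{p_{\theta^*-v}}\leq2\kl f{p_{\theta^*}}+L|v|_2^2 .
\]
Then $\E\,\kl f{\hat f}\leq\kl f{p_{\theta^*}}+CN\log(L/a)/n$.
\end{cor}

\begin{proof}
Since $H^2\leq2$, the set $\Theta$ is bounded and $L\geq2a$. Take uniform priors, and the corresponding mixture as initial density. For $m\geq0$, set $m'=\max(m,N)$, and let $\nu$ be uniform on the cube with center $\theta^*$ and half side $(Lm')^{-1/2}$. Its mean loss is at most $\kl f{p_{\theta^*}}+N/(2m')$. From $A^m\leq e^N\exp(-m'H^2/2)$ we get $\vol(\Theta)W_m\leq e^N(2\pi/(am'))^{N/2}$, with $W_0=1$. Thus $\ck_m(\nu)\leq N+(N/2)\log(\pi L/(2a))$. The case $m=0$ controls the initial density through \eqref{eq:gibbs}, and Theorem \ref{theo:local} (i) applies.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now prove that the remainders of Theorem \ref{theo:main} cannot be improved, even when the true density is one of the competitors. Let $\P_\lambda$ denote the law of a sample with density $f_\lambda$.

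\begin{theo}\label{theo:lower}
Let $h$ be any reference density, $n\geq1$, $K\geq1$ and $0\leq x\leq n$. Let either $\rU=\rC$ and $N\geq3$, or $\rU=\rL$ and $N\geq2$. There exist centered functions $t_1,\ldots,t_N$ with $\norm{t_k}_\infty\leq K$ such that:
\[
\inf_{\hat f}\ \sup_{\lambda\in\Lambda^\rU}\P_\lambda\bigg(\kl{f_\lambda}{\hat f}\geq c\Big(R^\rU+\frac{\Gamma x}n\Big)\bigg)\geq c\,e^{-x},
\]
where the infimum is over all density estimators based on $X_1,\ldots,X_n$. In particular, taking $x=0$, the remainder $R^\rU$ is optimal in expectation.
\end{theo}

\subsection{Two preliminary lemmas}

We may build the examples on any standard Borel space with any reference probability $P_0$, provided we allow randomized estimators. Indeed, $P_0$ is the image of $h$ by a measurable map, and we compose the $t_k$ with this map. The map is a sufficient statistic, and taking images does not increase the divergence. We may also use fewer than $N$ functions, since they can be repeated.

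A model with a prior is called \emph{$(\delta,\alpha)$-hard} if every randomized estimator has loss at least $\delta$ with probability at least $\alpha$, the parameter being drawn from the prior. We shall use the following consequence of Markov's inequality: among $s$ events of probability at least $\alpha$, at least $\alpha s/2$ occur, with probability at least $\alpha/2$.

\begin{lem}\label{lem:product}
The product of $s$ independent copies of a $(\delta,\alpha)$-hard model, with independent parameters, is $(\alpha s\delta/2,\alpha/2)$-hard.
\end{lem}

\begin{proof}
Let $p=p_1\otimes\cdots\otimes p_s$ be the true density. Let $\hat q_l$ be the conditional density of the $l$-th coordinate under $\hat f$ given the earlier ones, averaged under $p_1\otimes\cdots\otimes p_{l-1}$. The chain rule and convexity give $\kl p{\hat f}\geq\sum_l\kl{p_l}{\hat q_l}$. Besides the data of the $l$-th copy, $\hat q_l$ uses only variables which are independent of this copy. It is thus a randomized estimator of $p_l$, and each term is at least $\delta$ with probability at least $\alpha$.
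\end{proof}

Let $\TT\subset\CC$ be the unit circle with its uniform probability $dz$, and let $I_0(a)=\int_\TT e^{a\re z}dz$. For $\omega\in\TT^b$, consider the product of von Mises densities:
\[
v_\omega(z)=I_0(a)^{-b}\exp\big(a\re\langle z,\omega\rangle\big),\qquad z\in\TT^b .
\]

\begin{lem}\label{lem:mises}
Let $a\geq1/2$, $b\geq1$, and let $\omega$ be uniform on $\TT^b$. For every density $q$ on $\TT^b$, we have $\kl{v_\omega}q\geq c\,b\log(e+a)$ with probability at least $c$.
\end{lem}

\begin{proof}
We have $\int A(v_\omega,v_{\omega'})\,d\omega'=\beta^b$, with $\beta=I_0(a/2)^2/I_0(a)<1$. Since $I_0(a)\sim e^a/\sqrt{2\pi a}$ at infinity, continuity gives $\log(1/\beta)\geq c\log(e+a)$ for $a\geq1/2$. Lemma \ref{lem:selberg} with $m=1$ shows that $\E A(v_\omega,q)^2\leq\beta^b$. Hence $A(v_\omega,q)^2\leq\beta^{b/2}$ with probability at least $1-\sqrt\beta$, and we conclude by \eqref{eq:HJD}.
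\end{proof}

We also record a geometric fact. Let $Z_1,\ldots,Z_b$ be centered complex functions of modulus at most $1$. The triangle whose vertices are the cube roots of unity contains the centered disc of radius $1/2$. Therefore:
\begin{equation}\label{eq:triangle}
\sum_{j=1}^b|\theta_j|\leq\frac K2\quad\Longrightarrow\quad\re\langle Z,\theta\rangle\in\operatorname{conv}\big\{K\re(\bar uZ_j);\ u^3=1,\ 1\leq j\leq b\big\}.
\end{equation}

\subsection{Proof of Theorem \ref{theo:lower}}

It is enough to treat the terms $R^\rU$ and $\Gamma x/n$ separately. The first step is a classical construction, as in \cite{tsy}. The other two rest on regions which the sample misses, an obstruction which also governs the estimation of discrete distributions \cite{mou}.

\subsubsection*{First step: The usual rates of convex aggregation}
Let $G\geq2$ and $0<\tau\leq1$ with $n\tau^2\leq\frac12\log G$. On $\{-1,1\}^G$ with the uniform reference law, consider the densities $p_i(z)=e^{\tau z_i}/\cosh\tau$, with $i$ uniform. By the Cauchy-Schwarz inequality, any test finds $i$ with probability at most:
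\[
\frac1G\int\max_ip_i^{\otimes n}\leq G^{-1/2}(1+\tanh^2\tau)^{n/2}\leq2^{-1/4}.
\]
Moreover $H^2(p_i,p_j)=1-1/\cosh\tau\geq\tau^2/3$ for $i\neq j$. Selecting the $p_i$ closest to the estimator shows that the model is $(\tau^2/12,c)$-hard. By Lemma \ref{lem:product}, the product of $s$ copies is $(cs\tau^2,c)$-hard. Take as functions $t_k$ the $sG$ coordinates multiplied by $K$, and the zero function. The product densities are of the form $f_\lambda$ with $\lambda\in\Lambda^\rC$, provided that $sG\leq N-1$ and $s\tau\leq K$.

If $N\leq K\sqrt n$, the choice $G=2$, $s=\lfloor(N-1)/2\rfloor$, $\tau=1/(2\sqrt n)$ gives the lower bound $cN/n$.

If $y=N/(K\sqrt n)>1$, write $R^\rC=K\tau_0$, where $n^{-1/2}\leq\tau_0\leq1$. Take $\tau=\tau_0/3$, $s=\lceil K/(8\tau_0)\rceil$ and $G=\lfloor(N-1)/s\rfloor$. Either $s=1$ or $s\leq K/(4\tau_0)\leq N/(4y)$. In both cases $G\geq\max(2,2y/3)$, so that $n\tau_0^2\leq\log(ey)\leq4\log G$. All the conditions hold, and the lower bound is $cK\tau_0=cR^\rC$.

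\subsubsection*{Second step: The logarithmic factors}
Let $1\leq L\leq n$ be an integer and $a\geq1/2$. The space consists of a point $o$ and of $L$ circles $\{i\}\times\TT$. The reference law is proportional to the measure with mass $1$ at $o$ and mass $1/(nI_0(a))$ spread uniformly on each circle. Define $S$, with values in $\CC^L$, by $S(o)=0$ and $S(i,z)=ze_i$, where $(e_i)$ is the canonical basis. For $\omega$ uniform on $\TT^L$, let $p_\omega$ be the density proportional to $\exp(a\re\langle S,\omega\rangle)$.

Under $p_\omega$, each circle has probability $1/(n+L)\geq1/(2n)$, and the conditional density on circle $i$ is $v_{\omega_i}$. If $\hat q_i$ is the conditional density of the estimator on this circle, the chain rule gives:
\[
\kl{p_\omega}{\hat f}\geq\frac1{2n}\sum_{i=1}^L\kl{v_{\omega_i}}{\hat q_i}.
\]
The sample misses circle $i$ with probability at least $1/e$. On this event, $\omega_i$ is uniform and independent of $\hat q_i$. By Lemma \ref{lem:mises}, each term of the sum is at least $c\log(e+a)$ with probability at least $c$. The model is therefore $(cL\log(e+a)/n,c)$-hard. For the product of $s$ copies, the loss is, with probability at least $c$, larger than:
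\begin{equation}\label{eq:hard}
c\,\frac{sL}n\log(e+a).
\end{equation}
We still write $S$ and $\omega$ for the concatenated vectors, which have $b=sL$ coordinates. It remains to embed this model in our families.

Let $\rU=\rC$ and $N\leq K\sqrt n$, and set $y=K\sqrt{\min(N,n)}/N$. If $y<1$, the first step is enough. Otherwise, let $N_0=\lfloor N/3\rfloor$, $L=\min(N_0,n)$ and $s=\lfloor N_0/L\rfloor$. Then $N/10\leq b\leq N/3$ and $L\geq\min(N,n)/5$. Let $F$ apply the unitary discrete Fourier transform to each of the $s$ groups of $L$ coordinates. In each group $S$ has at most one non-zero coordinate. Hence the coordinates of $Z=\sqrt L\,FS$ have modulus at most $1$, and they are centered. We have:
\[
a\re\langle S,\omega\rangle=\re\langle Z,\theta\rangle,\qquad\theta=\frac a{\sqrt L}F\omega,\qquad\sum_j|\theta_j|\leq\sqrt b\,|\theta|_2=\frac{ab}{\sqrt L}.
\]
By \eqref{eq:triangle}, we can take $a=K\sqrt L/(2b)\geq y/2$. Then \eqref{eq:hard} is at least $cR^\rC$.

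Let $\rU=\rL$. Take as functions $t_k$ the real and imaginary parts of the coordinates of $S$, with:
\[
L=\min(\lfloor N/2\rfloor,n),\qquad s=\min(\lfloor N/(2L)\rfloor,\lfloor K\rfloor),\qquad a=K/s .
\]
Then $|a\re\langle S,\omega\rangle|\leq as=K$, as required. If $s=\lfloor N/(2L)\rfloor$, then $sL\geq N/4$ and $a\geq\frac23K\min(1,n/N)$, so \eqref{eq:hard} is at least $cR^\rL$. Otherwise $N\geq4L$, so that $L=n$ and $s=\lfloor K\rfloor$. In this case \eqref{eq:hard} is at least $cK\geq cR^\rL$.

\subsubsection*{Third step: The deviation term}
Let $x>0$ and $\epsilon=1-e^{-x/n}\geq x/(2n)$. Set $b=\lfloor\min(K,N/3)\rfloor$ if $\rU=\rC$, and $b=\lfloor\min(K,N/2)\rfloor$ if $\rU=\rL$. Set $a=K/(2b)\geq1/2$. The space consists of a point $o$ and of the torus $\TT^b$. The reference law is proportional to the measure with mass $1-\epsilon$ at $o$ and mass $\epsilon I_0(a)^{-b}$ spread uniformly on the torus. Let $Z(o)=0$ and $Z(z)=z$, and let $p_\omega$ be proportional to $\exp(a\re\langle Z,\omega\rangle)$, with $\omega$ uniform on $\TT^b$. These densities belong to the convex family given by \eqref{eq:triangle}. They also belong to the linear family generated by the real and imaginary parts of $Z$.

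Under $p_\omega$, the torus has probability $\epsilon$, with conditional density $v_\omega$. With probability $e^{-x}$, all the observations are equal to $o$, and the estimator is then independent of $\omega$. By the chain rule and Lemma \ref{lem:mises}, the loss is at least $c\,\epsilon b\log(e+a)$ with probability at least $ce^{-x}$. Finally, $b\log(e+a)\geq c\Gamma$, as one sees by separating the cases $K\geq N$ and $K<N$. This ends the proof. \qed

\medskip

The first step with $s=1$ and $G=2$ involves only two densities. It shows that the order $1/n$ in Theorem \ref{theo:two} is optimal.

\begin{rem}\label{rem:proper}
When $f$ is arbitrary, estimators of the form $f_{\hat\lambda}$ with $\hat\lambda\in\Lambda^\rC$, such as the one of \cite{bddf}, do not reach our rates, even for $N=2$. On $\{-1,0,1\}$, let the reference law give mass $\eta$ to each of $-1$ and $1$, and let $t_1(z)=-Kz$, $t_2(z)=Kz$. The competitors are $\exp(\theta z-\psi(\theta))$ with $|\theta|\leq K$, and $0\leq\psi\leq2\eta\cosh K$. Let the true law be carried by $\{-1,1\}$, with mean $\pm1/(2\sqrt n)$. Up to a constant, the loss of $\theta$ is $\psi(\theta)\mp\theta/(2\sqrt n)$. For one of the two signs, the estimated $\theta$ fails to have this sign with probability at least $c$. For $\eta$ small enough, the expected excess loss is then at least $cK/\sqrt n$. A related effect is known in logistic regression \cite{hkl}.
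\end{rem}

\section{Appendix}\label{sec:appendix}

\subsection*{Proof of Lemma \ref{lem:volume}}
We bound an entropy along the vectors of a random basis. This is in the spirit of the entropic form of the Brascamp-Lieb inequality \cite{cce}, but the argument is self-contained.

Let $I$ be the integral in the statement, and let $V$ have density proportional to its integrand on $\{|v|_1\leq3\}$. For $u\in\R^N$, set $\Phi(u)=\E\min(1,(V\cdot u)^2)$. Let $Y=V+\sigma\xi$, with $\xi$ an independent standard Gaussian vector. With $\Ent$ the differential entropy, we have:
\begin{equation}\label{eq:logI}
\log I=\Ent(V)-\kappa\,\E\Phi(b),\qquad\Ent(V)=\Ent(V|Y)+\Ent(Y)-\Ent(\sigma\xi),
\end{equation}
and all these terms are finite. The product of Laplace laws maximizes the entropy for a given mean $\ell^1$ norm, and $\E|Y|_1\leq3+N\sigma$. Hence:
\begin{equation}\label{eq:coarse}
\Ent(Y)-\Ent(\sigma\xi)\leq N\log\frac{2e(\sigma+3/N)}{\sqrt{2\pi e}\,\sigma}\leq N\log\Big(1+\frac3{N\sigma}\Big)+\frac N2 .
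\end{equation}

\subsubsection*{First step: One direction}
Let $0<|u|_2\leq1/\sigma$ and $s_u^2=u^\top Q^{-1}u$. Let $q_u(\cdot|y)$ be the equal mixture of the Gaussian densities $\mathcal N(0,s_u^2)$ and $\mathcal N(y\cdot u,1)$. We keep the first component when $|V\cdot u|\leq1$, and the second one otherwise. Since $\E(\sigma\xi\cdot u)^2\leq1$ and $-\log s_u\leq1/(2s_u^2)$, we obtain:
\begin{equation}\label{eq:one-dir}
-\E\log q_u(V\cdot u\,|\,Y)\leq\log(2\sqrt{2\pi})+\frac12+\log s_u+\frac{\Phi(u)}{2s_u^2}.
\end{equation}
Let $u_1,\ldots,u_N$ be a basis made of such vectors, and set:
\[
\delta(u_1,\ldots,u_N)=\frac{\det(u_1,\ldots,u_N)^2}{\det Q\ \prod_is_{u_i}^2}\cdot
\]
For each $y$, the function $v\mapsto|\det(u_1,\ldots,u_N)|\prod_iq_{u_i}(v\cdot u_i|y)$ is a probability density on $\R^N$. The entropy is at most the cross entropy, so \eqref{eq:one-dir} gives:
\begin{equation}\label{eq:basis}
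\Ent(V|Y)+\frac12\log\det Q+\frac12\log\delta\leq\frac{5N}2+\sum_{i=1}^N\frac{\Phi(u_i)}{2s_{u_i}^2}.
\end{equation}

\subsubsection*{Second step: A random basis}
Let $\eta$ be the measure on $\R^N\setminus\{0\}$ equal to $\kappa$ times the law of $b$, plus a unit mass at each of the $N$ points $e_j/\sigma$. Then $\int uu^\top\eta(du)=Q$, and $\tilde\eta(du)=s_u^2\,\eta(du)/N$ is a probability measure. By the Cauchy-Binet formula:
\[
\int\det(u_1,\ldots,u_N)^2\,\eta(du_2)\cdots\eta(du_N)=(N-1)!\ s_{u_1}^2\det Q .
\]
Therefore $\Pi=(N^N/N!)\,\delta\,\tilde\eta^{\otimes N}$ is a probability measure. It is carried by bases, and all its marginals are equal to $\tilde\eta$. Since $\kl\Pi{\tilde\eta^{\otimes N}}\geq0$, we have $\int\log\delta\,d\Pi\geq\log(N!/N^N)\geq-N$. Moreover:
\[
\int\sum_{i=1}^N\frac{\Phi(u_i)}{s_{u_i}^2}\,d\Pi=\int\Phi\,d\eta\leq\kappa\,\E\Phi(b)+N .
\]
Integrating \eqref{eq:basis} with respect to $\Pi$ yields:
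\[
\Ent(V|Y)\leq-\frac12\log\det Q+\frac{7N}2+\frac\kappa2\,\E\Phi(b).
\]
Together with \eqref{eq:logI} and \eqref{eq:coarse}, this proves the lemma. \qed

\end{document}
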